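# Altitude Sickness: Sharp Rates for Learning from Dropout Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout trains a document classifier on excerpts and tests it on whole documents. For a few well-separated Poisson topics, this is known to improve the exponent of the generalization bound. We determine what happens without such assumptions. Our setting is the Poisson topic model of bounded rank, which includes latent Dirichlet allocation with any prior and any labeling rule. Given $n$ long documents over $d$ words, each corrupted once at dropout rate $\delta$, the minimax excess risk over the Bayes classifier for uncorrupted documents is $n^{-(1-\delta)/2}+(d/n)^{(2-\delta)/4}$, up to factors polynomial in the document length and $\log n$. The key is a reverse data-processing inequality that does not depend on the vocabulary: two topic models that are within $\eta$ after dropout are within about $\eta^{1-\delta}$ before it. This exponent is optimal. For $T$ arbitrary topics, we prove a similar inequality with a smaller exponent and a factor linear in $T$.

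## 1 Introduction

Dropout [2] regularizes a learner by deleting parts of its input at random. On text it amounts to training on excerpts, and it helps even linear classifiers [3]. Wager, Fithian, Wang and Liang [1] explained this with a Poisson topic model. They proved that dropout at rate $\delta$ multiplies the exponent of the generalization bound by $1/(1-\delta)$, an effect they named *altitude training*. They also proved that dropout leaves the Bayes decision boundary unchanged when all topics have the same length, and suggested that a rich enough learner should therefore incur little bias.

Their work leaves two questions. First, the generalization bound needs finitely many topics, each with a clear label, that a well-balanced linear rule can separate. This excludes latent Dirichlet allocation (LDA) [5], and they ask what holds under weaker assumptions. Second, invariance of the Bayes boundary is a statement about infinite data. Excerpts are almost never as long as whole documents, so a rule can be optimal on nearly all excerpts and wrong on nearly all whole documents.

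We address both questions by finding how well any learner can classify whole documents after seeing only excerpts. The Bayes classifier can be learned at a polynomial rate for every $\delta<1$. Without separation, however, training at altitude slows the rate down.

**Main Result.** Suppose that the word intensities lie in an unknown subspace of fixed dimension $K\ge3$, and that expected document lengths are at most $\Lambda$. Nothing else is assumed about topics or labels. The learner sees one corrupted copy of each of $n$ labeled documents. In Sections 4 and 5 we show that, once $\Lambda$ exceeds a multiple of $\log^2 n$,

$$
\inf_{\hat h}\ \sup_{\text{models}}\ \Big(\mathbb E\,\mathrm{Err}(\hat h)-\mathrm{Err}^*\Big)
=\widetilde\Theta\Big(\underbrace{n^{-\frac{1-\delta}{2}}}_{\text{labeling rule}}+\underbrace{(d/n)^{\frac{2-\delta}{4}}}_{\text{vocabulary}}\Big).
\tag{1}
$$

Here $\mathrm{Err}^*$ is the Bayes error on uncorrupted documents, and the tilde hides factors polynomial in $\Lambda+\log n$. There is no bias term and no additive error floor.

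The rate has an elbow at $d=n^{\delta/(2-\delta)}$. For $\delta=1/2$ it equals $n^{-1/4}+(d/n)^{3/8}$. The first exponent tends to zero as $\delta\to1$, but the second stays above $1/4$. In this sense heavy dropout costs much less in high dimensions.

Behind (1) is a modular bound. If a fitted topic model is within total variation $\tilde\eta$ of the truth on corrupted documents, then its excess risk on whole documents is

$$
\eta=\widetilde O\big(\tilde\eta^{\,1-\delta}\big).
\tag{2}
$$

The exponent is the reciprocal of the one in [1], and it cannot be improved.

**Other perspectives on corrupted data.** Dropout has been studied as a regularizer [3, 6] and as a form of capacity control [7]. Invariance of the Bayes boundary was extended to Lévy processes in [4], and lower bounds for training on erased inputs, in a different model, appear in [8]. To our knowledge, no rate was known for the problem in (1). One could try to recover the distribution of topics first [9, 10], but for general mixtures the accuracy of that approach is limited by the document length.

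The closest techniques come from population recovery and species estimation, where erasure channels are inverted by the three-lines theorem and its relatives [11, 12, 13]. Lemma 6 is a multivariate form of that argument, and it essentially suffices for a one-word vocabulary. The new step is to control total variation with no dependence on $d$. The scale $(d/n)^{1/4}$ for subspace estimation is familiar from Gaussian mixtures [14], where getting past it efficiently is the subject of [15]. Its interaction with dropout produces the second term of (1).

## 2 Dropout for Low-Rank Topic Models

**A Low-Rank Poisson Topic Model.** A *model* is a joint law for an intensity vector $\lambda\in\mathbb R_+^d$, called the topic, and a label $y\in\{\pm1\}$. Given $(\lambda,y)$, the word counts $x_j\sim\mathrm{Poisson}(\lambda_j)$ are independent. We write $P_\lambda(x)$ for their joint mass function.

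Let $\mathcal P(d,K,\Lambda)$ be the set of models in which, almost surely, $\|\lambda\|_1\le\Lambda$ and $\lambda$ lies in a fixed subspace of dimension at most $K$. The subspace is unknown. This class contains $K$-topic LDA with arbitrary basis topics and an arbitrary prior. We need no anchor words and no condition number.

**Binomial Dropout.** As in [1], each word occurrence is deleted independently with probability $\delta\in[0,1)$. Throughout, we set

$$t=1-\delta .$$

Given $\lambda$, the corrupted document $\tilde x$ has law $P_{t\lambda}$. The learner receives $n$ independent pairs $(\tilde x,y)$. The argument of [1] also covers such a learner, since it uses only a generalization bound under the dropout measure.

**Excess Risk.** Let $\mathrm{Err}(h)=\mathbb P[h(x)\ne y]$ and $\phi(x)=\mathbb E[yP_\lambda(x)]$. Then

$$
\mathrm{Err}(h)-\mathrm{Err}^*=\sum_x|\phi(x)|\,\mathbb I\{h(x)\phi(x)<0\}.
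\tag{3}
$$

In particular, the rule $\operatorname{sign}\psi$ has excess risk at most $\|\psi-\phi\|_1$.

The letters $c,C$ denote positive universal constants, and $c_\delta,C_\delta$ depend only on $\delta$.

## 3 Altitude Sickness: Inverting the Dropout Measure

We first ask how much of a difference between two models dropout can hide. Let $\sigma$ be a signed measure on topics with $|\sigma|(\mathbb R_+^d)\le1$, and define

$$
N(s)=\Big\|\int P_{s\lambda}\,d\sigma(\lambda)\Big\|_1 .
$$

Since thinning is a Markov kernel, $N(t)\le N(1)\le 1$. The following theorem goes in the opposite direction.

**Theorem 1.** *Suppose that $\sigma$ is supported on topics with $\|\lambda\|_1\le\Lambda$ in a subspace of dimension $K$. Then, for every $d$ and every integer $M\ge1$,*

$$
N(1)\le\binom{M+K}{K}\,N(1-\delta)^{1-\delta}+e^{2\Lambda-M}.
\tag{4}
$$

*The exponent $1-\delta$ cannot be increased, even for $d=K=2$ and with any polynomial in $M$ as the prefactor.*

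**A Heuristic Proof of Theorem 1.** All full proofs are in the appendix. For intuition, consider one word with intensity near a large value $A$. When a fraction $s$ of the document is kept, the rescaled count is roughly $\lambda+\mathcal N(0,A/s)$. An oscillation of $\sigma$ at frequency $\omega$ is then damped by $e^{-A\omega^2/2s}$, so

$$
N(t)\approx e^{-A\omega^2/2t}\approx N(1)^{1/t}.
$$

In [1], a Gaussian tail makes the error on whole documents a power of the error on excerpts. Here, a Gaussian Fourier transform makes the signal in excerpts a power of the signal in whole documents.

The three-lines theorem turns this into an exact inequality for generating functions. Ordinary Fourier inversion would then cost a factor that grows rapidly with $d$. We use the Cauchy–Leray formula instead, on a convex body adapted to the topics, and pay only for the rank.

**Many Topics.** The prefactor in (4) is exponential in $K$. For finitely many topics, we can avoid this at the price of a smaller exponent.

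**Theorem 2.** *Let $\gamma=c(1-\delta)^C$. If $\sigma$ is supported on $T$ topics, with arbitrary lengths and in any dimension, then*

$$N(1)\le T\,N(1-\delta)^{\gamma}.$$

Some dependence on the complexity of $\sigma$ is necessary. Take $m$ pairs of words, let each topic give intensity $\log m$ to one word in every pair, and weight the topics by $\pm2^{-m}$ according to parity. Then $N(s)=(1-m^{-s})^m$, which tends to $1/e$ for $s=1$ and to zero for $s<1$.

Both theorems convert accuracy on corrupted data into a guarantee at test time.

**Corollary 3.** *Let $P$ and $Q$ be models whose laws for $(\tilde x,y)$ are within total variation $\tilde\eta\in(0,1)$. Let $\eta$ be the excess risk under $P$ of the Bayes classifier of $Q$.*

*(a) If $P,Q\in\mathcal P(d,K,\Lambda)$ and $M=\lceil2\Lambda+\log(1/\tilde\eta)\rceil$, then $\eta\le4\binom{M+2K}{2K}\tilde\eta^{\,1-\delta}$.*

*(b) If $P$ and $Q$ have at most $T$ topics each, then $\eta\le4T\tilde\eta^{\,\gamma}$. Consequently, for models with $T$ topics of length at most $\Lambda$, some learner has expected excess risk at most*

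$$CT\Big(\frac{Td\,\log(Tdn(2+\Lambda))}{n}\Big)^{\gamma/2}.$$

For fixed $\delta$, polynomially many excerpts therefore suffice to learn the Bayes classifier of any finite topic model.

## 4 A Minimax Bound for Dropout

Combining (2) with the usual density estimation rate $\tilde\eta\approx\sqrt{d/n}$ gives excess risk $(d/n)^{(1-\delta)/2}$. This is not optimal, because much of what is unknown about the vocabulary can be learned without inverting dropout.

**Theorem 4.** *Let $M=\lceil2\Lambda+2\log n\rceil$ and $D=\binom{M+K}{K}$. There is a classifier $\hat h$, trained on $n$ corrupted documents, such that for every model in $\mathcal P(d,K,\Lambda)$,*

$$
\mathbb E\,\mathrm{Err}(\hat h)-\mathrm{Err}^*\le C_\delta D^{C}\Big(n^{-\frac{1-\delta}{2}}+(d/n)^{\frac{2-\delta}{4}}\Big).
$$

Put $\varepsilon=(d/n)^{1/4}$. Word co-occurrences give a subspace whose root mean square distance from the topic is about $\varepsilon$. We expand $\phi$ in powers of the residual and treat the terms separately.

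- The term of order zero is low-dimensional. It has size $1$ and is observed with noise $n^{-1/2}$, so inversion gives error $n^{-t/2}$.
- The term of order one is $d$-dimensional. It has size $\varepsilon$ and is observed with noise $\varepsilon^2$, so inversion gives error $\varepsilon^{1-t}(\varepsilon^2)^t=\varepsilon^{1+t}$.
- The remainder has size $\varepsilon^2$ and is discarded.

## 5 The Price of Dropout

Neither term in Theorem 4 can be removed.

**Theorem 5.** *Suppose that $K\ge3$, $4\le d\le n$ and $\Lambda\ge C\log^2n/(1-\delta)$. For every learner trained on $n$ corrupted documents, there is a model in $\mathcal P(d,K,\Lambda)$ such that*

$$
\mathbb E\,\mathrm{Err}(\hat h)-\mathrm{Err}^*\ge\frac{c_\delta}{\log^2n}\Big(n^{-\frac{1-\delta}{2}}+(d/n)^{\frac{2-\delta}{4}}\Big).
$$

*The model can be chosen so that all its topics have the same length.*

Equal length is the condition under which dropout preserves the Bayes boundary [1, Proposition 4]. The loss thus occurs even when dropout introduces no bias at all.

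The first term arises in ordinary two-topic LDA with a uniform prior, when the label probability oscillates with the topic proportion. The law of unlabeled documents is known in that example, so unlabeled data would not help. For the second term, we add many rare words whose association with the label oscillates in the same way. The association is too weak to detect from co-occurrences, and dropout hides the oscillation that would otherwise reveal it.

## 6 Discussion

**Harder Examples and More Examples.** The analysis in [1] credits dropout with making examples harder, and does not rely on its making more of them. Without separation, the number of examples matters too.

Any $r$ independent corruptions of a document can be simulated from a single corruption at rate $\delta^r$, namely the occurrences that survive at least once. Theorem 5 therefore holds, with $\delta^r$ in place of $\delta$, for any fixed number $r$ of passes over the data. In contrast, the exact average over all corruptions determines the original sample, since thinning is injective on finitely supported measures. A learner with that average can attain the rate $\sqrt{d/n}$ given by $\delta=0$, and can do no better.

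**Conclusion.** We have found the optimal exponents in $n$ and $d$ for learning from dropout examples in topic models of bounded rank. We have not determined the best dependence on $K$ and $\Lambda$, and we have not analyzed running time. We also do not know whether the exponent in Theorem 2 can approach $1-\delta$ with a prefactor polynomial in $T$.

## A Technical Results

Let $\mathbb D$ be the closed unit disc. We identify a summable function $Q:\mathbb N^d\to\mathbb C$ with its generating function $Q[z]=\sum_xQ(x)z^x$, for $z\in\mathbb D^d$. Products refer to generating functions, and $\|Q\|_1=\sum_x|Q(x)|$. Thus

$$\|QQ'\|_1\le\|Q\|_1\|Q'\|_1\qquad\text{and}\qquad |Q[z]|\le\|Q\|_1 .$$

We write $\langle v\rangle$ for the linear form $z\mapsto v\cdot z$, so that $\|\langle v\rangle\|_1=\|v\|_1$. Then $P_\lambda=\exp(\langle\lambda\rangle-\sum_j\lambda_j)$. This formula also defines $P_\lambda$ for complex $\lambda$, and

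$$
\|P_\lambda\|_1=\exp\sum_j\big(|\lambda_j|-\operatorname{Re}\lambda_j\big).
\tag{5}
$$

We will also use the Chernoff bound $\mathbb P[\mathrm{Poisson}(\Lambda)>M]\le e^{2\Lambda-M}$.

### A.1 Inverting the Dropout Measure

The first lemma estimates the generating function of whole documents from corrupted ones.

**Lemma 6.** *For every $z\in\mathbb D^d$ and $B>0$ there is a function $f=f_{z,B}:\mathbb N^d\to\mathbb C$ such that $|f|\le tB^{1-t}$ and*

$$
\big|\mathbb E_{\tilde x\sim P_{t\lambda}}f(\tilde x)-P_\lambda[z]\big|\le(1-t)B^{-t}\qquad\text{for all }\lambda\in\mathbb R_+^d .
$$

*Proof.* If $t=1$, take $f(x)=z^x$. Otherwise, on the strip $0\le\operatorname{Re}\zeta\le1$, define

$$
u_j(\zeta)=\Big(\frac1{1-z_j}-\frac12+\frac{\zeta}{2t}\Big)^{-1},
$$

with $u_j\equiv0$ if $z_j=1$. For $w\ne1$, the condition $|w|\le1$ is equivalent to $\operatorname{Re}\frac1{1-w}\ge\frac12$. Hence $\operatorname{Re}(1/u_j)\ge\operatorname{Re}\zeta/(2t)$ whenever $z_j\neq1$.

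It follows that $g(\zeta)=e^{-\lambda\cdot u(\zeta)}$ is holomorphic in the open strip, is bounded by $1$, and is continuous up to the boundary except at finitely many points. Also $g(t)=P_\lambda[z]$. On the line $\operatorname{Re}\zeta=1$ we have $|1-u_j/t|\le1$ and

$$g(\zeta)=\mathbb E_{\tilde x\sim P_{t\lambda}}\prod_j\big(1-u_j(\zeta)/t\big)^{\tilde x_j}.$$

Let $\omega$ be the harmonic measure of the strip seen from the point $t$. It gives mass $t$ to the right boundary line and mass $1-t$ to the left one. Set

$$
f(x)=\int_{\operatorname{Re}\zeta=1}B^{\zeta-t}\prod_j\big(1-u_j(\zeta)/t\big)^{x_j}\,d\omega(\zeta).
$$

Then $|f|\le tB^{1-t}$. Since $B^{\zeta-t}g(\zeta)$ is bounded and holomorphic, $g(t)=\int B^{\zeta-t}g\,d\omega$. The right line contributes $\mathbb Ef(\tilde x)$, and the left line contributes at most $(1-t)B^{-t}$ in modulus. ∎

The second lemma passes from generating functions to total variation, at a cost that does not involve $d$.

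**Lemma 7.** *Let $V\subset\mathbb R^d$ be a subspace of dimension $K\ge1$. Let $Q$ be summable, and suppose that each homogeneous part $Q_m$ of $Q$ is a polynomial in the forms $\langle v\rangle$, $v\in V$. Then*

$$
\sum_{m\le M}\|Q_m\|_1\le\binom{M+K}{K}\sup_{z\in\mathbb D^d}|Q[z]| .
$$

*Proof.* Averaging $e^{-im\vartheta}Q[e^{i\vartheta}z]$ over $\vartheta$ shows that $\sup|Q_m[z]|\le\sup|Q[z]|$. It therefore suffices to prove that

$$
\|Q_m\|_1\le\binom{m+K-1}{m}\sup_{z\in\mathbb D^d}|Q_m[z]| .
\tag{6}
$$

Let $\Gamma$ be a $K\times d$ matrix whose rows form a basis of $V$. Then $Q_m[z]=q(\Gamma z)$ for a homogeneous polynomial $q$ of degree $m$ on $\mathbb C^K$. The set $Z=\Gamma\mathbb D^d$ is the unit ball of a norm on $\mathbb C^K$, and

$$\sup_{\xi\in Z}|w\cdot\xi|=\|\Gamma^\top w\|_1\qquad\text{for }w\in\mathbb C^K.$$

Fix $\epsilon>0$. Take a fine finite net $l_1,\dots,l_J$ of the dual unit ball and a large integer $r$. Put $\rho=J^{-1}\sum_a|l_a|^{2r}$. Then $\Omega=\{\rho<1\}$ is a smooth bounded convex domain with $Z\subset\overline\Omega\subset(1+\epsilon)Z$.

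The Cauchy–Leray formula [16, Section IV.3] states that, for such a domain and any $q$ holomorphic near $\overline\Omega$,

$$
q(\xi)=\frac1{(2\pi i)^K}\int_{\partial\Omega}q(\zeta)\,\frac{\partial\rho\wedge(\bar\partial\partial\rho)^{K-1}}{\big(\rho'(\zeta)\cdot(\zeta-\xi)\big)^K},\qquad\xi\in\Omega,
$$

where $\rho'=(\partial\rho/\partial\zeta_k)_k$. On $\partial\Omega$ we have $\rho'(\zeta)\cdot\zeta=r$. With $w(\zeta)=\rho'(\zeta)/r$, the formula becomes

$$
q(\xi)=\int_{\partial\Omega}\frac{q(\zeta)\,d\nu(\zeta)}{(1-w(\zeta)\cdot\xi)^K},
\qquad d\nu=\frac{\partial\rho\wedge(\bar\partial\partial\rho)^{K-1}}{(2\pi ir)^K}.
$$

The density of $\nu$ with respect to surface measure is a positive multiple of the determinant of the Levi form, which is nonnegative by convexity. Taking the constant function $1$ and $\xi=0$ shows that $\nu$ is a probability measure.

The supporting hyperplane at $\zeta$ gives $\operatorname{Re}(w(\zeta)\cdot\xi)\le1$ on $\overline\Omega$. Since $\Omega$ is invariant under multiplication by unit scalars, $|w(\zeta)\cdot\xi|\le1$ there. In particular, $\|\Gamma^\top w(\zeta)\|_1\le1$.

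Now expand the kernel in a power series and compare the terms of degree $m$:

$$
Q_m=\binom{m+K-1}{m}\int q(\zeta)\,\big\langle\Gamma^\top w(\zeta)\big\rangle^m\,d\nu(\zeta).
$$

Each power under the integral has norm at most $1$, and $|q(\zeta)|\le(1+\epsilon)^m\sup|Q_m[z]|$. Letting $\epsilon\to0$ gives (6). ∎

*Proof of Theorem 1.* Let $Q=\int P_\lambda\,d\sigma$. By Lemma 6,

$$|Q[z]|\le tB^{1-t}N(t)+(1-t)B^{-t}\qquad\text{for all }z\in\mathbb D^d.$$

Taking $B=1/N(t)$, or $B\to\infty$ if $N(t)=0$, gives $|Q[z]|\le N(t)^t$. The homogeneous parts of $Q$ are $\int e^{-\|\lambda\|_1}\langle\lambda\rangle^m\,d\sigma/m!$, so Lemma 7 applies. The parts of degree above $M$ have total norm at most $e^{2\Lambda-M}$. This proves (4).

For optimality, use Lemma 8 below, with $\sigma$ the image of $\ell_k(p)\,dp$ under $p\mapsto(Ap,A(1-p))$. Then $\Lambda\le2L^2/t$, while

$$N(t)=\mathbb E|\tilde g|\le e^{3-L}\qquad\text{and}\qquad N(1)=\mathbb E|g|\ge c_\delta e^{-tL}/L^2.$$

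Take $M=\lceil2\Lambda+2L\rceil$ and let $L\to\infty$. ∎

*Proof of Theorem 2.* The proof guesses the topic from part of the document, fills in missing words from that guess, and extrapolates in the amount of filling. The last step is in the spirit of simulation-extrapolation [17].

Write $\sigma=\sum_{i\le T}\sigma_i\delta_{\lambda_i}$ and $H_{ij}=\|\sqrt{\lambda_i}-\sqrt{\lambda_j}\|_2^2$. Let $J(x)$ be an index maximizing $P_{\lambda_j}(x)$. Then

$$
P_{\lambda_i}(J=j)\le\sum_x\sqrt{P_{\lambda_i}(x)P_{\lambda_j}(x)}=e^{-H_{ij}/2}.
\tag{7}
$$

For $s\in\mathbb C$, define a summable function of two documents by

$$
\Phi_s(x,x')=\sum_i\sigma_i\,P_{\lambda_i}(x)\;P_{3s\lambda_i+3(1-s)\lambda_{J(x)}}(x').
$$

It is an entire $\ell^1$-valued function of $s$. Adding the two documents shows that $N(4)\le\|\Phi_1\|_1$.

For $s\in[0,1/3]$, we can obtain $\Phi_s$ from $\sum_i\sigma_iP_{2\lambda_i}$ by a Markov kernel. Split the document at random into two halves and call the first $x$. Keep each word of the second with probability $3s$, and add an independent draw from $P_{3(1-s)\lambda_{J(x)}}$. Hence $\|\Phi_s\|_1\le N(2)$ on this segment.

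Next let $s=s_0+\xi$, with $s_0\in[0,1]$ and $|\xi|\le\vartheta=1/36$. Fix $i$, $j$ and a word. Let $a^2\ge b^2$ be its two intensities, with $a,b\ge0$. Let $\Delta=\pm(a^2-b^2)$ be its coordinate in $\lambda_i-\lambda_j$, and let $m\ge b^2$ be its coordinate in $s_0\lambda_i+(1-s_0)\lambda_j$. Then

$$
|m+\xi\Delta|-\operatorname{Re}(m+\xi\Delta)\le\min\Big\{2\vartheta|\Delta|,\ \frac{\vartheta^2\Delta^2}{2m}\Big\}\le6\vartheta(a-b)^2 .
$$

For the last inequality, use the first term if $a\ge2b$ and the second otherwise. By (5), the second factor in $\Phi_s$ has norm at most $e^{18\vartheta H_{ij}}=e^{H_{ij}/2}$ when $J(x)=j$. Together with (7), this gives $\|\Phi_s\|_1\le T$.

The function $\log\|\Phi_s\|_1$ is subharmonic. Apply the two-constants theorem [18] on the $\vartheta$-neighborhood of $[0,1]$, slit along $[0,1/3]$. If $c\in(0,1)$ is the harmonic measure of the slit seen from $1$, we obtain

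$$N(4)/T\le\big(N(2)/T\big)^c .$$

By rescaling the topics, the same inequality relates $N(2s)$ and $N(s)$ for every $s>0$. Apply it $r=\lceil\log_2(1/t)\rceil$ times and use $N(2^{-r})\le N(t)\le1$. This gives $N(1)\le TN(t)^{c^r}$, and $c^r\ge c\,t^{\log_2(1/c)}$. ∎

*Proof of Corollary 3.* Let

$$\sigma(\cdot)=\tfrac12\big(\mathbb E_P[y\,\mathbb I\{\lambda\in\cdot\}]-\mathbb E_Q[y\,\mathbb I\{\lambda\in\cdot\}]\big).$$

Then $N(t)\le\tilde\eta$, and $\eta\le2N(1)$ by (3). Apply Theorem 1 with rank at most $2K$, or Theorem 2 with at most $2T$ topics.

For the last claim, round the intensities to multiples of $1/(dn)$ and the joint topic-label probabilities to multiples of $1/(Tn)$. This gives a set of $J$ models with $\log J\le CTd\log(Tdn(2+\Lambda))$, one of which is within total variation $C/n$ of the truth. Among $J$ distributions, the minimum-distance estimator selects one whose expected distance from the truth is at most three times the best distance plus $C\sqrt{\log(2J)/n}$ [19]. Apply it to the corrupted data, use the Bayes classifier of the selected model, and conclude by Jensen's inequality. ∎

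### A.2 The Minimax Upper Bound

*Proof of Theorem 4.* We use three independent samples of size $n$, and assume that $n\ge2$ and $K\le d\le n$. This changes only constants, since the bound is trivial when $d$ is at least of order $n$, and the rank never exceeds $d$.

The symbols $\lesssim$ and $O(\cdot)$ hide factors of the form $C_\delta D^C$. Note that $K$, $M$, $\Lambda$ and $\log n$ are all at most $D$. Let $\varepsilon=(d/n)^{1/4}$ and $\bar\lambda=\mathbb E\lambda$.

**Step 1: word weights.** Let $\hat\pi_j$ be the fraction of documents in the first sample that contain word $j$, and put $\mu_j=\hat\pi_j+1/d$. We have

$$\pi_j:=\mathbb E\hat\pi_j=\mathbb E\big[1-e^{-t\lambda_j}\big]\ge t\bar\lambda_j/(1+\Lambda).$$

If $\pi_j\ge16\log n/n$, a Chernoff bound gives $\hat\pi_j\ge\pi_j/2$ except with probability $n^{-2}$. Otherwise $\pi_j\le16\mu_j\log n$. Moreover, each document has more than $M$ words with probability at most $n^{-2}$. So, with probability at least $1-2/n$,

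$$
\bar\lambda_j\lesssim\mu_j\ \text{ for all }j,\qquad\sum_j\mu_j\le M+1 .
\tag{8}
$$

We condition on a first sample satisfying (8). The other case adds at most $2/n$ to the risk. Let $W=\operatorname{diag}(\mu)^{-1/2}$. By Cauchy–Schwarz, $\|v\|_1\lesssim\|Wv\|_2$.

**Step 2: an approximate subspace.** The matrix

$$X=t^{-2}W\big(\tilde x\tilde x^\top-\operatorname{diag}\tilde x\big)W$$

has mean $\Sigma=\mathbb E[W\lambda\lambda^\top W]$, which is positive semidefinite of rank at most $K$. With $Y=W^2\operatorname{diag}\tilde x$ and $a=\sqrt{\tilde x}$, we can write $t^2X=Y^{1/2}(aa^\top-I)Y^{1/2}$. In operator norm, $\|Y\|\le d\|\tilde x\|_1$, and so

$$
\|X\|\le t^{-2}d\|\tilde x\|_1^2,\qquad X^2\preceq t^{-4}d\|\tilde x\|_1^3\,Y .
$$

Let $X'=X\,\mathbb I\{\|\tilde x\|_1\le M\}$. Then $\|X'\|\lesssim d$, and $\|\mathbb EX'^2\|\lesssim d$ because $\|\mathbb EY\|\lesssim1$ by (8). By Cauchy–Schwarz, $\|\mathbb EX'-\Sigma\|\lesssim d/n$.

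The matrix Bernstein inequality [20] says that an average of $n$ i.i.d. centered symmetric matrices, with norm at most $R$ and second moment of norm at most $v$, has expected norm at most $\sqrt{2v\log(2d)/n}+R\log(2d)/(3n)$. Therefore the average $\hat\Sigma$ of $X'$ over the second sample satisfies $\mathbb E\|\hat\Sigma-\Sigma\|\lesssim\varepsilon^2$.

Let $\Pi$ project onto the top $K$ eigenvectors of $\hat\Sigma$. By Weyl's inequality, the other eigenvalues are at most $\|\hat\Sigma-\Sigma\|$. So $(I-\Pi)\Sigma(I-\Pi)$, which has rank at most $K$, has trace at most $2K\|\hat\Sigma-\Sigma\|$. Define

$$
\hat V=W^{-1}\operatorname{range}(\Pi),\qquad S=W^{-1}(I-\Pi)W,\qquad\Delta=S\lambda .
$$

Then $\lambda-\Delta\in\hat V$ and $\|Sv\|_1\lesssim\|(I-\Pi)Wv\|_2$. Averaging over the second sample and a fresh $\lambda$, we get

$$
\mathbb E\|\Delta\|_1^2\lesssim\varepsilon^2 .
\tag{9}
$$

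**Step 3: interpolation.** The polynomials of degree at most $M$ in the forms $\langle v\rangle$, $v\in\hat V$, make up a complex space $\mathcal W$ of dimension $D$. Take a basis $p_1,\dots,p_D$ and choose Fekete points $z^{(1)},\dots,z^{(D)}\in\mathbb D^d$, that is, points maximizing $|\det(p_a[z^{(b)}])|$. The maximum is positive because the $p_a$ are linearly independent on $\mathbb D^d$.

Let $\kappa_a\in\mathcal W$ satisfy $\kappa_a[z^{(b)}]=\mathbb I\{a=b\}$. By Cramer's rule and maximality, $|\kappa_a[z]|\le1$ on $\mathbb D^d$. Lemma 7 then gives $\|\kappa_a\|_1\le D$. Hence the operator

$$\mathcal RQ=\sum_{a=1}^DQ[z^{(a)}]\,\kappa_a$$

fixes $\mathcal W$ and has norm at most $D^2$ on $\ell^1$.

**Step 4: a first-order expansion.** We claim that, for every topic with $\|\lambda\|_1\le\Lambda$,

$$
\big\|P_\lambda-\mathcal RP_\lambda-(I-\mathcal R)\big(\langle\Delta\rangle\,\mathcal RP_\lambda\big)\big\|_1\lesssim\|\Delta\|_1^2+n^{-2}.
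\tag{10}
$$

If $\|\Delta\|_1>1$, this follows from the bound on the norm of $\mathcal R$. Otherwise, let

$$Q=e^{-\langle\Delta\rangle}P_\lambda=e^{-\|\lambda\|_1}e^{\langle\lambda-\Delta\rangle}.$$

Its part of degree at most $M$ lies in $\mathcal W$. The rest has norm at most

$$e^{-\|\lambda\|_1}\sum_{m>M}\frac{(\|\lambda\|_1+1)^m}{m!}\le e^{2\Lambda+e-M}\lesssim n^{-2}.$$

Also $P_\lambda=Q+\langle\Delta\rangle P_\lambda+O(\|\Delta\|_1^2)$. Thus

$$
(I-\mathcal R)P_\lambda=(I-\mathcal R)\big(\langle\Delta\rangle P_\lambda\big)+O\big(\|\Delta\|_1^2+n^{-2}\big).
$$

In particular, $\|(I-\mathcal R)P_\lambda\|_1\lesssim\|\Delta\|_1+n^{-2}$. We may therefore replace $P_\lambda$ by $\mathcal RP_\lambda$ on the right, which proves (10).

Holding the first two samples fixed, define

$$\theta_a=\mathbb E\big[yP_\lambda[z^{(a)}]\big]\in\mathbb C,\qquad\beta_a=\mathbb E\big[yP_\lambda[z^{(a)}]\,\Delta\big]\in\mathbb C^d.$$

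By (9) and (10), the function

$$
\psi=\sum_a\theta_a\kappa_a+(I-\mathcal R)\sum_a\langle\beta_a\rangle\kappa_a
\tag{11}
$$

satisfies $\mathbb E\|\psi-\phi\|_1\lesssim\varepsilon^2$.

**Step 5: estimating the coefficients.** Let $\hat\theta_a$ be the average of $y\,f_{z^{(a)},B}(\tilde x)$ over the third sample, with $B=\sqrt n$. Lemma 6 gives

$$
\mathbb E|\hat\theta_a-\theta_a|\le B^{-t}+B^{1-t}/\sqrt n=2n^{-t/2}.
$$

For $\beta_a$, use $f=f_{z^{(a)},B}$ with $B=1/\varepsilon$. Define a vector $U$ by $U_j=\tilde x_jf(\tilde x-e_j)/t$, interpreted as zero when $\tilde x_j=0$. The form of the Poisson mass function gives

$$\mathbb E[U\mid\lambda]=\lambda\,\mathbb E[f(\tilde x)\mid\lambda].$$

Let $\hat\beta_a$ be the average of $ySU$ over the third sample. By Lemma 6 and (9), its conditional bias has expected $\ell^1$ norm at most

$$B^{-t}\,\mathbb E\|\Delta\|_1\lesssim\varepsilon^{1+t}.$$

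Since $\mathbb E\tilde x_j^2\le(1+\Lambda)\bar\lambda_j\lesssim\mu_j$, its fluctuation has expected $\ell^1$ norm

$$
\lesssim\sqrt{\mathbb E\|WU\|_2^2/n}\lesssim B^{1-t}\sqrt{d/n}=\varepsilon^{1+t}.
$$

Substitute these estimates into (11) to obtain $\hat\psi$. Then

$$\mathbb E\|\hat\psi-\phi\|_1\lesssim n^{-t/2}+\varepsilon^{1+t},$$

and by (3) the classifier $\hat h=\operatorname{sign}\operatorname{Re}\hat\psi$ satisfies the theorem. ∎

### A.3 The Lower Bound

Let $\ell_k$ be the Legendre polynomial of degree $k$ on $[0,1]$, normalized so that $|\ell_k|\le1$ and $\int_0^1\ell_k^2=1/(2k+1)$. The next lemma rests on the classical spectrum of the beta-binomial model (see [21]), which we rederive.

**Lemma 8.** *Let $L\ge8$, $k=\lceil\sqrt{2L^3}\rceil$ and $A=k(k+1)/(2tL)$, so that $L^2\le tA\le2L^2$. Let $p$ be uniform on $[0,1]$. Let $x^\circ\sim P_{(Ap,\,A(1-p))}$, and let $\tilde x^\circ$ be its corrupted version. Put $g=\mathbb E[\ell_k(p)\mid x^\circ]$ and $\tilde g=\mathbb E[\ell_k(p)\mid\tilde x^\circ]$. Then*

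$$
\mathbb E\tilde g^2\le e^{5-2L}\qquad\text{and}\qquad\mathbb E|g|\ge c_\delta\,e^{-tL}/L^2 .
$$

*Proof.* For either document, the length $m$ is independent of $p$. Given $m$ and $p$, the first count is $X\sim\mathrm{Binom}(m,p)$.

For fixed $m$, the operator $h\mapsto\mathbb E[\,\mathbb E[h(p)\mid X]\mid p\,]$ is self-adjoint on $L^2[0,1]$. Since

$$\mathbb E[p^j\mid X]=\prod_{i=1}^j\frac{X+i}{m+1+i},$$

it preserves the polynomials of degree at most $j$, for each $j$. Hence $\ell_k$ is an eigenfunction. Comparing leading coefficients gives the eigenvalue

$$
\rho_m=\prod_{i=1}^k\frac{m+1-i}{m+1+i},
$$

which is zero if $m<k$. Given $m$, the second moment of $\mathbb E[\ell_k(p)\mid X]$ is thus $\rho_m/(2k+1)$.

For the upper bound, let $\vartheta=2L/(tA)\le1$. We use $\frac{1-a}{1+a}\le e^{-2a}$ and then $1/a\ge2-a$ to get

$$
\rho_m\le\exp\Big(-2L\,\frac{tA}{m+1}\Big)\le\exp\big(-4L+\vartheta(m+1)\big).
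$$

For $m\sim\mathrm{Poisson}(tA)$, we have $\mathbb Ee^{\vartheta m}\le e^{tA(\vartheta+\vartheta^2)}\le e^{2L+4}$. This proves the first claim.

For the lower bound, note that $k\le A/2$, and that $\log\frac{1+a}{1-a}\le2a(1+a^2)$ on $[0,1/2]$. So for $m\ge A$,

$$
-\log\rho_m\le2tL\,(1+k^2/A^2)\le2tL+4 .
$$

Given $m$ alone, $X$ is uniform on $m+1$ points, so $\mathbb E[|g|\mid m]^2\ge\mathbb E[g^2\mid m]/(m+1)$. A $\mathrm{Poisson}(A)$ length lies in $[A,2A]$ with probability at least $c$. Hence $\mathbb E|g|\ge c\,e^{-tL}/A$, which proves the second claim. ∎

*Proof of Theorem 5.* We use Assouad's lemma in the following form. Suppose that models are indexed by $b\in\{\pm1\}^q$, and that the excess risk of any $h$ is at least $\sum_jr_j(h,b_j)$, where

$$r_j\ge0\qquad\text{and}\qquad r_j(h,1)+r_j(h,-1)=a/q .$$

Suppose also that flipping one sign changes the law of one observation by at most $1/(2n)$ in $\chi^2$ divergence. Then every learner has expected excess risk at least $a/4$ for some $b$. Indeed, neighboring sample laws are within total variation $1/2$ by Pinsker's inequality, and the claim follows by averaging over $b$.

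It suffices to obtain each term of the bound separately.

**The first term.** Use the topics of Lemma 8 with $L=8+\frac12\log n$. Let $q=1$ and $\mathbb E[y\mid p]=b\,\ell_k(p)/2$.

The law of $\tilde x^\circ$ does not depend on $b$, and $\mathbb E[y\mid\tilde x^\circ]=b\tilde g/2$. So the $\chi^2$ divergence between the two models is at most $\frac43\mathbb E\tilde g^2\le1/(2n)$. By (3), we can take $a=\mathbb E|g|/2$. Lemma 8 then gives the lower bound $c_\delta n^{-t/2}/\log^2n$.

**The second term.** Let $q=\lfloor d/2\rfloor-1\ge d/5$. Put $\alpha=c_0(q/n)^{1/4}$ for a small universal constant $c_0\le e^{-8}$, and let $L=\log(1/\alpha)$.

Draw $p$ and the first two words as in Lemma 8, and draw $y$ uniformly and independently of them. Add $2q$ rare words $(j,s)$, for $j\le q$ and $s=\pm1$, with intensities

$$
\lambda_{(j,s)}=\frac{1+s\,b_j\,\xi}{2q},\qquad\xi=\alpha\,y\,\ell_k(p).
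$$

The topic is an affine function of $(p,\xi)$, so the rank is at most $3$. Every topic has length $A+1$.

List the rare words of a corrupted document in random order, as $(j_i,s_i)_{i\le m}$, where $m\sim\mathrm{Poisson}(t)$. Take as reference the law with $\alpha=0$. Under it, these words are uniform and independent of $(y,\tilde x^\circ)$. The likelihood ratio of model $b$ is

$$
\mathcal L_b=\mathbb E\Big[\prod_{i\le m}(1+s_ib_{j_i}\xi)\ \Big|\ y,\tilde x^\circ\Big]\ge2^{-m},
$$

where the expectation is over $p$ with the list held fixed. Expanding the product and using $\mathbb E[\xi\mid y,\tilde x^\circ]=\alpha y\tilde g$, we get

$$|\mathcal L_b-1|\le2^m\big(\alpha|\tilde g|+\alpha^2\big).$$

If $b'$ differs from $b$ only at $j$, then $\mathcal L_b=\mathcal L_{b'}$ unless pair $j$ appears in the list. Given $m$, this has reference probability at most $m/q$. Since $\mathbb E\tilde g^2\le e^5\alpha^2$ by Lemma 8,

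$$
\chi^2=\mathbb E_{\rm ref}\frac{(\mathcal L_b-\mathcal L_{b'})^2}{\mathcal L_{b'}}
\le\frac8q\,\mathbb E\big[m\,8^m\big]\big(\alpha^2\,\mathbb E\tilde g^2+\alpha^4\big)\le\frac{C\alpha^4}{q}\le\frac1{2n},
$$

provided that $c_0$ is small enough.

At test time, consider only documents with exactly one rare word. That word comes from a given pair $j$ with probability $1/(eq)$, independently of $x^\circ$. Because $y$ is symmetric and independent of $p$, the probability of each such document does not depend on $b$. If its rare word is $(j,s)$, then

$$\mathbb E[y\mid x]=\alpha\,s\,b_j\,g .$$

By (3), the condition of Assouad's lemma holds with $a=\alpha\,\mathbb E|g|/e$. Lemma 8 gives $a\ge c_\delta\alpha^{1+t}/L^2$, and hence the lower bound $c_\delta(d/n)^{(1+t)/4}/\log^2n$.

In both constructions the common topic length is at most $A+1\le C\log^2n/t\le\Lambda$, so the models lie in $\mathcal P(d,K,\Lambda)$. ∎
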